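# Relative-Error Online Coresets for Set-Membership Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coreset for set-membership identification should reproduce the feasible parameter set of the full data, however small or elongated that set becomes. This paper determines when such a coreset can be selected online. The deciding property is the balance between the two tails of the disturbance. Under balanced tails, a deterministic rule stays within a factor $1+\varepsilon$ of the full-data set, in every direction and at all times, with high probability. No persistent excitation or tight disturbance bound is needed, and any feedback is allowed. In fixed dimension and under mild growth conditions, the rule keeps $O(\ln K\ln\ln K)$ of the first $K$ samples. If the two tails have different exponents, every rule needs polynomially many samples or incurs polynomial distortion, even under persistent excitation. The role of the dimension $n$ is also determined. Balanced disturbances can force $e^{\Omega(n)}$ samples. For symmetric disturbances, about $n^2$ samples per halving of the uncertainty give distortion about $\sqrt n$, and both quantities are optimal up to logarithmic factors.

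## I. Introduction

Robust data-driven controllers are designed against all models that agree with the measurements and with a disturbance bound. Set-membership identification (SMI) computes this feasible set. Each sample adds constraints, so a long-running identifier must discard data, and any resulting enlargement of the set makes the controller more conservative.

Selective updating has a long history in SMI, from bounding ellipsoids [2], [3] to the propagation of binding constraints [4]. A separate literature establishes convergence of the full-data set for linear systems [5], [6] and, recently, for bilinear and analytic systems [7], [8]. Those results need excitation and a tight disturbance bound, and they do not automatically survive the discarding of data.

Li, Shi and Shi [1] connected the two subjects by posing data selection as a coreset problem. Their rule keeps a sample when it cuts deeply into the current polytope. They prove that the volume tends to zero under persistent excitation (PE) and a tight bound. They also bound the expected coreset size by $O(\ln K)$ under a further assumption on the shape of the polytopes. Their comparison with the full-data set, however, is an additive Hausdorff bound that need not shrink with that set. A coreset guarantee in the usual relative-error sense was left open.

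Relative-error coresets are known for convex hulls of points [9], [11]. They are also known for intersections of slabs with a common, known center, where Woodruff and Yasuda [10] obtain distortion $\sqrt n$ with $n$ constraints, up to logarithms. The slabs in SMI have no common center, and no point is known to remain feasible. Later data may confine the feasible set to the neighborhood of an early, shallow cut, which then becomes essential. A related obstruction is familiar from streaming linear programming [12].

This paper identifies the disturbances for which this obstruction can be overcome. The main contributions are as follows.

1. For disturbances with balanced tails, a $(1+\varepsilon)$-accurate online coreset is constructed for arbitrary closed-loop regressors (**Theorem 1**). Every radius, diameter or volume bound for full-data SMI therefore transfers to it (**Corollary 2**).
2. For symmetric disturbances, a rule costing $O(n^2)$ operations per sample achieves size and distortion polynomial in the dimension (**Theorem 2**).
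3. Balance is shown to be necessary (**Theorem 3**), which gives a dichotomy for power-law tails (**Corollary 1**). Lower bounds show that the exponential growth in Theorem 1, its order in $\varepsilon$, and both powers of $n$ in Theorem 2 are unavoidable (**Theorem 4**).

Section II formulates the problem and Section III presents the two rules. Section IV proves the upper and lower bounds. Section V treats consequences and limitations, and Section VI concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\|x\|_M^2=x^TMx$, and $x_+=\max\{x,0\}$. The closed ball of radius $r$ about $x$ is $\mathcal B(x,r)$, and $\mu$ denotes volume. The letters $c,C$ denote positive absolute constants, and $c_n,C_n$ depend only on $n$. For a failure probability $\delta\in(0,1/2]$, put $\ell_j=\ln(6j^2/\delta)$, so that $\sum_{j\ge1}e^{-\ell_j}<\delta/3$.

## II. Preliminaries and Problem Formulation

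After division by its disturbance bound and a shift of index, each row of $x_{k+1}=Ax_k+Bu_k+w_k$ takes the form
$$y_k=z_k^T\theta_*+w_k,\qquad |w_k|\le1,\qquad \theta_*\in\mathbb R^n. \tag{1}$$
We study (1) in general. For a filtration $(\mathcal F_k)$, the regressor $z_k$ is $\mathcal F_{k-1}$-measurable and $w_k$ is $\mathcal F_k$-measurable. Nothing else is assumed about the regressors, so nonlinear features and adaptive feedback are included. Samples with $z_k=0$ are ignored.

### A. Preliminaries

*1) Feasible sets:* A compact convex set $P_0\subseteq\mathcal B(0,R)$ with $\theta_*$ in its interior is known. Sample $k$ confines $\theta$ to the slab $S_k=\{\theta:|y_k-z_k^T\theta|\le1\}$, that is,
$$\sigma z_k^T(\theta-\theta_*)\le s_k^\sigma:=1+\sigma w_k,\qquad\sigma\in\{+1,-1\}. \tag{2}$$
The numbers $s_k^\pm$ are the unobserved *slacks* at $\theta_*$. The full-data set is $\bar P_K=P_0\cap S_1\cap\dots\cap S_K$. Define
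$$r_K=\max\{r:\mathcal B(\theta_*,r)\subseteq\bar P_K\},\qquad\Lambda_K=1+\ln(R/r_K),$$
with $\Lambda_K=\infty$ if $r_K=0$. Thus $\Lambda_K$ counts the scales through which the data have contracted the set.

**Proposition 1.** Suppose that $\|z_k\|$ grows at most polynomially. Suppose also that $\mathbb P(1-|w_k|\le s)\le C_ws^p$ for all $k,s$, with constants $C_w,p>0$. Then $\Lambda_K=O(\ln K)$ almost surely. If the regressors are bounded and $|w_k|\le1-\Delta$ with $\Delta>0$, then $\Lambda_K$ is bounded.

*Proof.* By (2), $r_K=\min\{r_0,\min_{k\le K}(1-|w_k|)/\|z_k\|\}$, which gives the second claim. For the first, all slacks are almost surely positive. By Borel–Cantelli, $1-|w_k|>k^{-2/p}$ for all large $k$. ∎

*2) Disturbance classes:*

**Definition 1.** The disturbance is *$\kappa$-balanced*, with $\kappa\ge1$, if almost surely, for all $k$, all $s>0$ and both signs $\sigma$,
$$\mathbb P(s_k^\sigma\le s\mid\mathcal F_{k-1})\le\kappa\,\mathbb P(s_k^{-\sigma}\le\kappa s\mid\mathcal F_{k-1}). \tag{3}$$
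It is *symmetric* if $w_k$ and $-w_k$ have the same law given $\mathcal F_{k-1}$.

**Remark 1.** Symmetric disturbances are 1-balanced. Conditional densities bounded above and away from zero on $[-1,1]$ are balanced. Every sequence with $|w_k|\le1-\Delta$, even an adversarial one, is $(2/\Delta)$-balanced. Balance therefore requires neither tightness, independence nor zero mean.

*3) Standard tools:* We use the following facts; see [17] for the last three.

- (Ville) A nonnegative supermartingale started at 1 ever reaches $x$ with probability at most $1/x$.
- (John) Every convex body in $\mathbb R^n$ has an affine image between $\mathcal B(0,1)$ and $\mathcal B(0,n)$.
- The unit ball of a $d$-dimensional normed space splits into at most $(1+4/\eta)^d$ cells of diameter at most $\eta$.
- For $x$ uniform on the unit sphere of $\mathbb R^n$ and $0\le t<1$, $\operatorname{cap}(t):=\mathbb P(x_1\ge t)\le e^{-nt^2/2}$.

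### B. Problem Formulation

A *selection rule* decides at time $k$, from all data seen so far, whether to keep sample $k$. The decision is final. Any random numbers it draws at time $k$ are independent of $(\mathcal F_{k-1},w_k)$ and are included in $\mathcal F_k$. Let $N_K$ be the number of samples kept by time $K$, and let $P_K$ be the intersection of their slabs with $P_0$. Always $\theta_*\in\bar P_K\subseteq P_K$.

**Definition 2.** The coreset is *$\gamma$-accurate* at time $K$ if
$$P_K-\theta_*\subseteq\gamma\,(\bar P_K-\theta_*). \tag{4}$$
The factor $\gamma$ is the *distortion*.

An *instance* consists of $\theta_*$ and a law for the process $(z_k,w_k)$. The rule knows the disturbance class but not the instance.

**Problem 1:** For which disturbances can (4) be maintained with few samples?

**Problem 2:** How many samples are needed, in terms of $\gamma$, $n$ and $\Lambda_K$?

## III. Online Coreset Selection Design

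### A. When a Sample May Be Discarded

**Lemma 1.** Let $\gamma\ge1$. Suppose that every discarded sample $k\le K$ satisfies
$$\max_{\theta\in P_{k-1}}\sigma z_k^T(\theta-\theta_*)\le\gamma s_k^\sigma\quad\text{for both signs }\sigma. \tag{5}$$
Then (4) holds.

*Proof.* Let $\theta\in P_K$. The point $\theta_*+(\theta-\theta_*)/\gamma$ lies in $P_K$ by convexity. Since $P_K\subseteq P_{k-1}$, it satisfies every discarded constraint by (5). ∎

A shallow cut may therefore be dropped once it is known to pass far from $\theta_*$. Both rules below obtain this knowledge statistically.

### B. Criterion for Balanced Disturbances

Fix $\varepsilon\in(0,1]$ and put $\eta=1/(8\kappa)$. Time is divided into epochs. Let $Q$ be the coreset's feasible set at the start of the current epoch, and let $W_k=\max_{\theta,\theta'\in Q}z_k^T(\theta-\theta')$. Write the constraints of sample $k$ as $f_k^\sigma\ge0$, where
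$$f_k^\sigma(\theta)=\frac{1+\sigma(y_k-z_k^T\theta)}{W_k}.$$
This function has oscillation 1 on $Q$, and $f_k^\sigma(\theta_*)=s_k^\sigma/W_k\ge0$.

Call $f_k^\sigma$ a *cut* if $\min_{P_{k-1}}f_k^\sigma<0$. Every cut lies in the unit ball of the $(n+1)$-dimensional space of affine functions, normed by the supremum over $Q$. At the start of the epoch, split this ball into at most $(33\kappa)^{n+1}$ cells of diameter at most $\eta$.

> **Algorithm 1.** In epoch $j=1,2,\dots$, put $m_j=2\lceil3\kappa\ell_j\rceil$. At time $k$:
>
> 1. Call a cut *deep* if $\min_{P_{k-1}}f_k^\sigma\le-\varepsilon\eta$.
> 2. Call a cut *fresh* if earlier samples of this epoch have put fewer than $m_j$ cuts in its cell.
> 3. Keep the sample if and only if it has a deep or a fresh cut.
> 4. End the epoch if $\mu(P_k)\le(1-8^{-n})\mu(Q)$.
>
> If $\mu(P_k)=0$, in which case $\Lambda_k=\infty$, keep all later samples.

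Step 1 is a depth test in the spirit of [1]. Step 2 supplies the certificate: a cell that fills up before the epoch ends is very unlikely to consist of cuts passing near $\theta_*$.

### C. Criterion for Symmetric Disturbances

The second rule maintains a confidence ellipsoid $\{\theta:\|\theta-\hat\theta\|_M\le1\}$. It keeps a sample when a randomly dilated copy of this ellipsoid reaches the boundary of the slab.

> **Algorithm 2.** Fix a threshold $b\ge2$ and start from $\hat\theta=0$, $M=I/(4R^2)$. Block $j=1,2,\dots$ lasts until it has kept $L_j=\lceil10^5b^2n(n+\ell_j)\rceil$ samples, and uses $\tau=4n/L_j$. At time $k$:
>
> 1. Compute $\omega_k=\|z_k\|_{M^{-1}}$, $a_k=z_k/\omega_k$, $\rho_k=(y_k-z_k^T\hat\theta)/\omega_k$ and $D_k=(1/\omega_k-b)_+$.
> 2. Draw an exponential variable $T_k$ of mean 1. Keep the sample if and only if $|\rho_k|+T_k\ge D_k$.
> 3. If it is kept, set $M\leftarrow M+\tau a_ka_k^T$ and then $\hat\theta\leftarrow\hat\theta+2\tau\varphi_k(\rho_k)M^{-1}a_k$. Here $\varphi_k(\rho)=\operatorname{sgn}(\rho)\,[1+(|\rho|-D_k)_+]$.
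> 4. If the block is complete, set $M\leftarrow M/4$.

With rank-one updates of $M^{-1}$, a step costs $O(n^2)$ operations. No linear program or centroid is needed.

**Remark 2.** Step 3 is a dead-zone least-squares recursion related to [3] and to the online Newton step [14]. Sign symmetry is used to build confidence regions in [13]. The variable $T_k$ ensures that the two signs of $w_k$ are kept with comparable probabilities.

## IV. Accuracy and Size Analysis

### A. Balanced Disturbances

**Theorem 1.** Let the disturbance be $\kappa$-balanced. With probability at least $1-\delta$, Algorithm 1 is $(1+\varepsilon)$-accurate at all times. On every data sequence satisfying (1),
$$N_K\le\Lambda_K\left[\min\left\{\Big(\frac{C\kappa}{\varepsilon}\Big)^{n},\;C_n\Big(\frac\kappa\varepsilon\Big)^{\frac{n+1}2}\right\}+(C\kappa)^{n+2}\ln\frac{\Lambda_K}\delta\right]. \tag{6}$$

*Proof.* Call a constraint *critical* if $f_k^\sigma(\theta_*)\le2\eta$. Call a sample critical if one of its constraints is.

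*Step 1: critical samples are rare.* Fix a time $k$ in epoch $j$. Let $p_k$ be the probability, given $\mathcal F_{k-1}$, that the epoch ends at $k$. Choose an $\mathcal F_{k-1}$-measurable sign $\sigma$ with
$$\max_{\theta\in Q}\sigma z_k^T(\theta-\theta_*)\ge W_k/2.$$

Suppose that $s_k^\sigma\le W_k/4$. Then $\min_Qf_k^\sigma\le-1/4$. Shrinking $Q$ by the factor $1/8$ about a minimizer gives a set $Q'\subseteq Q$ of volume $8^{-n}\mu(Q)$ on which $f_k^\sigma\le-1/8$. The epoch has not yet ended, so $P_{k-1}$ meets $Q'$, and the cut is deep. Hence the sample is kept, $P_k$ misses $Q'$, and the epoch ends. This shows that
$$p_k\ge\mathbb P(s_k^\sigma\le W_k/4\mid\mathcal F_{k-1}).$$

A critical constraint has slack at most $W_k/(4\kappa)$. By (3), sample $k$ is critical with conditional probability at most $(1+\kappa)p_k\le2\kappa p_k$. Let $G_k$ count the critical samples of the epoch up to time $k$, and put
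$$Z_k=\Big(1+\frac1{2\kappa}\Big)^{G_k}\mathbf 1\{\text{the epoch has not ended by time }k\}.$$
Then $\mathbb E[Z_k\mid\mathcal F_{k-1}]\le Z_{k-1}(1-p_k+p_k)=Z_{k-1}$.

Since $\ln(1+1/(2\kappa))\ge1/(3\kappa)$, Ville's inequality shows that $G_k$ reaches $m_j/2$ in an unfinished epoch with probability at most $e^{-\ell_j}$. Sum over $j$. With probability at least $1-\delta$, every sample is preceded in its epoch by fewer than $m_j$ critical constraints.

*Step 2: accuracy.* Work on this event, and let $f$ be a constraint of a discarded sample $k$. Condition (5) with $\gamma=1+\varepsilon$ reads
$$-\min_{P_{k-1}}f\le\varepsilon f(\theta_*).$$
This is immediate if $f$ is not a cut. Otherwise its cell holds at least $m_j$ earlier cuts, one of which is not critical. Hence $f(\theta_*)>2\eta-\eta=\eta$. As $f$ is not deep, $-\min_{P_{k-1}}f<\varepsilon\eta$, and the condition holds. Lemma 1 applies.

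*Step 3: size.* Assume $r_K>0$, and let time $K$ belong to epoch $J$. Comparing volumes gives $(1-8^{-n})^{J-1}\ge(r_K/R)^n$, so $J\le n8^n\Lambda_K$. Each epoch keeps at most $m_J(33\kappa)^{n+1}$ samples for freshness.

It remains to count deep cuts. Put $t=\varepsilon\eta$. Shrinking $P_{k-1}$ by any factor below $t$ about the minimizer of a deep cut gives a set that is removed entirely. The cut therefore removes volume at least $t^n\mu(P_{k-1})\ge t^n\mu(Q)/2$. So an epoch has at most $2t^{-n}$ samples with a deep cut.

For the other bound we use a parallel body, following an idea of Dudley [16]. Choose coordinates with $\mathcal B\subseteq Q\subseteq n\mathcal B$, where $\mathcal B$ is the unit ball. The gradient of a cut then has norm at most $1/2$. For a deep cut, some $\theta_0\in P_{k-1}$ is thus at distance at least $2t$ from the half-space $\{f\ge0\}\supseteq P_k$.

Consequently $(P_{k-1}+\mathcal B)\setminus(P_k+\mathcal B)$ contains a cap of height $t$ of the ball $\theta_0+\mathcal B$. This cap has volume at least $c_nt^{(n+1)/2}$. Since $Q+\mathcal B\subseteq(n+1)\mathcal B$, an epoch has at most $C_nt^{-(n+1)/2}$ samples with a deep cut. Multiplying the per-epoch counts by $J$ gives (6). ∎

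**Remark 3.** Fix $n,\kappa,\varepsilon,\delta$. In the first case of Proposition 1, $N_K=O(\ln K\ln\ln K)$ almost surely. In the second case, where the bound is mismatched, finitely many samples are $(1+\varepsilon)$-accurate forever. The inclusion $\theta_*\in P_K$ holds even on the exceptional event.

### B. Symmetric Disturbances

Throughout this subsection the disturbance is symmetric. Write $M_k,\hat\theta_k$ for the values at the end of step $k$, and put
$$V_k=\|\theta_*-\hat\theta_k\|_{M_k}^2,\qquad\xi_k=a_k^T(\theta_*-\hat\theta_{k-1}).$$
Then $\xi_k^2\le V_{k-1}$ and $\rho_k=\xi_k+w_k/\omega_k$. Let $\chi_k$ be the indicator that sample $k$ is kept. In block $j$,
$$\tau(n+\ell_j)\le4\cdot10^{-5}b^{-2}\le10^{-5}. \tag{7}$$

Let $\mathcal G_k$ be generated by $\mathcal F_{k-1}$ and $|w_k|$, and drop the index $k$ where no confusion arises. Given $\mathcal G_k$, the residual $\rho$ equals $\xi\pm t$ with equal probabilities, where $t=|w|/\omega$. A residual $\rho$ is kept with probability
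$$p(\rho)=\min\{1,e^{|\rho|-D}\}.$$
The function $p$ is even, and $\ln p$ is 1-Lipschitz. Put $\bar p=\mathbb E[\chi\mid\mathcal G_k]=\frac12[p(t+\xi)+p(t-\xi)]$.

**Lemma 2.** With probability at least $1-\delta/3$, $V_k\le1$ for all $k$.

*Proof.* Consider a block $j$ that starts with $V\le1/4$, as the first block does. Stop after the first update that makes $V>1$. Every step up to and including that one has $|\xi|\le1$, and hence $|\varphi(\rho)|\le b+2\le2b$.

Expanding the square, and using $a^TM^{-1}a\le1$, shows that Step 3 increases $V$ by at most
$$\tau X_k+16b^2\tau^2\chi_k,\qquad X_k:=\chi_k\big(\xi^2-4\varphi(\rho)\xi\big). \tag{8}$$

The function $\psi=p\varphi$ is odd, jumps upward at 0, and has derivative $p$ elsewhere. Therefore
$$\mathbb E[\chi\varphi(\rho)\xi\mid\mathcal G_k]=\frac\xi2\big[\psi(t+\xi)-\psi(t-\xi)\big]\ge\frac{|\xi|}2\int_{t-|\xi|}^{t+|\xi|}p\ \ge\ |\xi|\,\bar p\,(1-e^{-|\xi|})\ge\frac{\bar p\,\xi^2}2 .$$
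In the second inequality, $p$ is compared on each half of the interval with its value at the outer endpoint.

Thus $\mathbb E[X_k\mid\mathcal G_k]\le-\bar p\xi^2$, while $|X_k|\le9b\chi_k|\xi|$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ now gives
$$\mathbb E\big[e^{X_k/(81b^2)}\mid\mathcal G_k\big]\le1.$$
By Ville's inequality, all partial sums of the $X_k$ in the block are at most $81b^2\ell_j$, except with probability $e^{-\ell_j}$. When they are, (7), (8) and $\tau L_j=4n$ give
$$V\le\tfrac14+81b^2\tau\ell_j+64b^2\tau n<1.$$
So the stopping never occurs, and Step 4 restores $V\le1/4$. A union bound over $j$ completes the proof. ∎

The next lemma shows that the kept constraints alone confine $P_k$ to a dilation of the ellipsoid. Put $H_K=b+1+\ell_K$.

**Lemma 3.** With probability at least $1-\delta$, the following hold for all $k\le K<\infty$.

(i) If sample $k$ is discarded, then $1-|w_k|\ge(b-1)\omega_k$.

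(ii) If sample $k$ is kept, then $1-|w_k|\le H_K\omega_k$.

(iii) Every $\vartheta\in P_k-\theta_*$ satisfies $\|\vartheta\|_{M_k}\le40\sqrt n\,H_K$. This includes $k=0$.

*Proof.* With probability at least $1-2\delta/3$, Lemma 2 applies and $T_k\le\ell_k$ for all $k$. Then $|\rho_k|$ differs from $|w_k|/\omega_k$ by at most 1. A discarded sample has $|\rho_k|<D_k=1/\omega_k-b$, and a kept sample has $|\rho_k|\ge1/\omega_k-b-T_k$. This proves (i) and (ii).

*A uniform sign estimate.* For fixed $u\in\mathbb R^n$, define
$$g_k(u)=\min\{(a_k^Tu)^2,1\},\qquad Y_k(u)=\chi_k\,g_k(u)\Big(\tfrac1{18}-\mathbf 1\{w_k\,a_k^Tu\le0\}\Big).$$
While $|\xi|\le1$, the values $p(t+\xi)$ and $p(t-\xi)$ are within a factor $e^2$ of each other. At least one sign of $w_k$ makes the indicator equal to 1. So, given $\mathcal G_k$, the sample is kept with indicator 1 with probability at least $\bar p/(1+e^2)\ge\bar p/9$. Since $1-e^{-g}\ge g/2$ on $[0,1]$,
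$$\mathbb E[e^{Y_k(u)}\mid\mathcal G_k]\le1-\bar p+\bar p\,e^{g/18}(1-g/18)\le1.$$

Let $M^\circ$ be the matrix at the start of block $j$, and let $E^\circ=\{u:\|u\|_{M^\circ}\le1\}$. As in the method of mixtures [15], average $\exp\sum_iY_i(u)$ uniformly over $u\in E^\circ$, where the sum runs over the block so far. Stopped when $V$ first exceeds 1, this average is a nonnegative supermartingale. Outside an event of probability $\delta/3$, it stays below $e^{\ell_j}$ throughout every block $j$. Assume this from now on.

*Containment.* Fix a time $k\le K$ in block $j$. Let $M=M^\circ+\tau\sum_ia_ia_i^T$ be the matrix before any division in Step 4, the sum running over the block's kept samples so far. Define
$$A(u)^2=\tau\sum_i(a_i^Tu)^2,\qquad A_-(u)^2=\tau\sum_i(a_i^Tu)^2\,\mathbf 1\{w_i\,a_i^Tu\le0\}.$$
Both $A$ and $A_-$ are positively homogeneous and 1-Lipschitz for $\|\cdot\|_M$. Each update multiplies the determinant by $1+\tau$, so $\det M\le e^{4n}\det M^\circ$.

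Take a nonzero $\vartheta\in P_k-\theta_*$, and put $u_0=\vartheta/(2\|\vartheta\|_M)$. The set $U=\{u:\|u-u_0\|_M\le0.01\}$ lies in $E^\circ$, and
$$\mu(U)/\mu(E^\circ)\ge100^{-n}e^{-2n}\ge e^{-7n}.$$
Hence some $u\in U$ has $\sum_iY_i(u)\le7(n+\ell_j)$. For this $u$ we have $|a_i^Tu|\le\|u\|_{M_{i-1}}\le\|u\|_M\le1$, so the truncation in $g_i$ is inactive. By (7),
$$A(u)^2\le18A_-(u)^2+126\cdot10^{-5}.$$
The Lipschitz property gives $A(u_0)\le5A_-(u_0)+1/8$, that is,
$$A(\vartheta)\le5A_-(\vartheta)+\tfrac14\|\vartheta\|_M .$$

If $w_ia_i^T\vartheta\le0$ for a kept sample, then (2) and (ii) give $|a_i^T\vartheta|\le(1-|w_i|)/\omega_i\le H_K$. Thus $A_-(\vartheta)\le2\sqrt nH_K$. Since $\|\vartheta\|_M\le\|\vartheta\|_{M^\circ}+A(\vartheta)$, we obtain
$$\tfrac34\|\vartheta\|_M\le\|\vartheta\|_{M^\circ}+10\sqrt nH_K .$$

Suppose that $\|\vartheta\|_{M^\circ}\le20\sqrt nH_K$ on the coreset's feasible set at the start of the block. The sets $P_k$ decrease, so $\|\vartheta\|_M\le40\sqrt nH_K$ throughout the block. Step 4 halves the norm and restores the hypothesis for the next block. The hypothesis holds initially, because $\|\vartheta\|_{M_0}\le1$ on $P_0-\theta_*$. This proves (iii). ∎

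**Theorem 2.** Let the disturbance be symmetric, and put $\Lambda'_K=\Lambda_K+\ln(b+\ell_K)$. With probability at least $1-\delta$, simultaneously for all $K$, Algorithm 2 is $\gamma_K$-accurate with
$$\gamma_K=120\sqrt n\Big(1+\frac{\ell_K}b\Big),\qquad\text{and}\qquad N_K\le Cb^2n\Big(n+\ln\frac{\Lambda'_K}\delta\Big)\Lambda'_K .$$

*Proof.* Work on the event of Lemma 3. Let sample $k\le K$ be discarded and let $\vartheta\in P_{k-1}-\theta_*$. By (iii) and (i),
$$|z_k^T\vartheta|\le\omega_k\|\vartheta\|_{M_{k-1}}\le\frac{40\sqrt nH_K}{b-1}(1-|w_k|)\le\gamma_K(1-|w_k|).$$
Lemma 1 gives the accuracy claim.

For the size, assume $r_K>0$ and let time $K$ belong to block $J$. A kept sample satisfies $r_K\|z_k\|\le1-|w_k|\le H_K\omega_k$, so $\|a_k\|\le H_K/r_K$. Let $M_j^\circ$ be the matrix at the start of block $j$. For $j<J$,
$$\operatorname{tr}M^\circ_{j+1}\le\tfrac14\big(\operatorname{tr}M^\circ_j+4nH_K^2/r_K^2\big),\qquad\frac{\det M^\circ_{j+1}}{\det M^\circ_j}=4^{-n}(1+\tau)^{L_j}\ge e^n.$$
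The first relation gives $\operatorname{tr}M_J^\circ\le\frac43nH_K^2/r_K^2$. The inequality between geometric and arithmetic means then yields
$$\frac{e^{J-1}}{4R^2}\le(\det M_J^\circ)^{1/n}\le\frac{4H_K^2}{3r_K^2}.$$
Hence $J\le C\Lambda_K'$, and $N_K\le JL_J$ finishes the proof. ∎

**Remark 4.** Fix $\delta$ and suppose that $\Lambda_K=O(\ln K)$. The choice $b=2$ gives distortion $O(\sqrt n\ln K)$ with $O(n(n+\ln\ln K)\ln K)$ samples. For a known horizon $K$, the choice $b=\ell_K$ gives distortion $O(\sqrt n)$ at the cost of a factor $\ln^2K$ in size.

### C. Necessity of Balance

The following obstruction holds for each unbalanced law separately. It applies even to a rule that knows this law and $\theta_*$.

**Theorem 3.** Let $n=3$, $P_0=[-1,1]^3$ and $\theta_*=0$. Let the $w_k$ be i.i.d. Suppose that (3) fails for some $\kappa$ larger than an absolute constant, that is,
$$F:=\mathbb P(s_k^\sigma\le s)>\kappa\,\mathbb P(s_k^{-\sigma}\le\kappa s)$$
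for some $s>0$ and some sign $\sigma$. Then there is a horizon $K\in[\kappa^{1/3},128\kappa^{1/3}/F]$ with the following property. For every rule there is a deterministic regressor sequence on which, with probability at least $3/4$,
$$N_K>c\kappa^{1/3}\qquad\text{or}\qquad\operatorname{diam}P_K>c\kappa^{1/3}\operatorname{diam}\bar P_K. \tag{9}$$
The sequence is PE: $\|z_k\|\le\sqrt5$, and $\sum z_kz_k^T\succeq\frac32I$ over any four consecutive steps.

*Proof.* Negating all regressors if necessary, assume $\sigma=+1$. Let $m\in[\kappa^{1/3},2\kappa^{1/3}]$ be a multiple of 3. For $1\le j\le m$ put
$$v_j=\big(\cos\tfrac{2\pi j}m,\ \sin\tfrac{2\pi j}m\big),\qquad\zeta_j=(v_j,-1),\qquad\zeta'_j=(-v_j,\lambda),$$
where $\lambda=1/\cos(2\pi/m)$. Then $1+m^{-2}\le\lambda\le2$.

Let $t=\lceil7/F\rceil$ and $K=8mt$. Draw $i$ uniformly from $\{1,\dots,m\}$. Present the regressors in groups of four, each starting with $\zeta_{m/3},\zeta_{2m/3},\zeta_m$; this ensures PE. In the first $mt$ groups, the fourth regressor cycles $t$ times through $\zeta_1,\dots,\zeta_m$. In the last $mt$ groups it is $\zeta_i'$.

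Except with probability $5e^{-7}+128\kappa^{-2/3}$, both of the following occur:

- Each of the three fixed regressors, as well as $\zeta_i$ and $\zeta'_i$, appears at least once with $s_k^+\le s$.
- Every sample has $s_k^->\kappa s$.

Assume both, and let $(x,h)\in\bar P_K$ with $x\in\mathbb R^2$. The fixed regressors give $h\ge-s$ and $\|x\|\le2(h+s)$. Adding $v_i^Tx-h\le s$ to $\lambda h-v_i^Tx\le s$ gives $h\le2sm^2$. Hence $\operatorname{diam}\bar P_K\le Csm^2$.

The hypothesis forces $\kappa s<2$, so $\theta^\circ=\frac{\kappa s}6(\lambda v_i,1)$ lies in $P_0$. Every presented regressor $z$ other than $\zeta_i$ satisfies $-\kappa s\le z^T\theta^\circ\le0$. If no sample with regressor $\zeta_i$ is kept, then $\theta^\circ\in P_K$ by (2). In that case $\operatorname{diam}P_K\ge\kappa s/6$, which gives the second alternative in (9).

The decisions in the first half are independent of $i$. Consider the event that at most $m/10$ samples are kept in that half and $\zeta_i$ is among their regressors. It has probability at most $1/10$. The regressor $\zeta_i$ recurs in the second half with probability $3/m$. Thus (9) holds with probability at least $3/4$ when $\kappa$ is large. The same bound holds for some fixed $i$. ∎

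**Corollary 1.** Let the $w_k$ be i.i.d., and suppose that $\mathbb P(s_k^\pm\le s)$ is bounded above and below by constant multiples of $s^{p_\pm}$ on $(0,2]$, where $p_\pm>0$.

(i) Suppose $p_+=p_-$. For any polynomially bounded regressors, Algorithm 1 is $(1+\varepsilon)$-accurate at all times with probability at least $1-\delta$, and $N_K=O(\ln K\ln\ln K)$ almost surely.

(ii) Suppose $p_+\ne p_-$. Then there is $\alpha>0$ such that, for arbitrarily large $K$, the conclusion of Theorem 3 holds with $K^\alpha$ in place of $c\kappa^{1/3}$.

*Proof.* In case (i) the law is balanced, so Theorem 1 and Proposition 1 apply. In case (ii), say $p_+<p_-$. Then (3) fails at $s$ when $\kappa$ is a small constant multiple of $s^{-(p_--p_+)/(1+p_-)}$. As $s\to0$, this $\kappa$ tends to infinity, and the horizon of Theorem 3 is bounded by a fixed power of $\kappa$. ∎

**Remark 5.** The instances in (ii) have i.i.d. disturbances, a polytopic prior, PE regressors and a bound that is tight at both ends. The assumptions under which [1] proves volume convergence therefore do not suffice for a small relative-error coreset.

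### D. Optimality in the Dimension and the Accuracy

In this subsection $P_0=\mathcal B(0,R)$. Call a rule *sound* on a class if, on every instance in the class, with probability at least $7/8$, it has some finite distortion at each time. The class will be either the symmetric or the 4-balanced disturbances.

An *ideal model* is a joint law for a random $\theta_*$ and data $\mathcal D_K=(z_k,y_k)_{k\le K}$ with $z_k\ne0$, in which $w_k=y_k-z_k^T\theta_*$ may be unbounded. Its *truncation* keeps the regressors, replaces $w_k$ by 0 when $|w_k|>1/2$, and replaces $\theta_*$ by 0 when $\|\theta_*\|>R/2$. Given the parameter, the truncation is a 4-balanced instance by Remark 1. It is symmetric if the ideal disturbance is.

**Lemma 4.** Suppose that truncation alters the ideal model with probability at most $0.02$. Suppose also that for each $k\le K$ one can construct $(z',y')$ from $\theta_*$, $\mathcal D_{k-1}$ and independent randomness so that:

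(a) $(\mathcal D_{k-1},z',y')$ has the law of $\mathcal D_k$;

(b) $|y'-z'^T\theta_*|=1$ with probability at least $0.99$.

If a rule is sound on a class containing the truncation, then $N_K\ge K/2$ with probability at least $0.42$ under the truncation.

*Proof.* Fix $k$, and let $d_k$ be the probability that the rule discards sample $k$ on ideal data. Run the truncation for $k-1$ steps. Then use $z_k=z'$ and an independent fair sign $w_k=\pm1$. This process is a mixture of instances in the class.

With probability at least $(d_k-0.03)/2$, the rule sees $(\mathcal D_{k-1},z',y')$ and discards the last sample, which has a zero slack. Then $\theta_*$ is interior to $P_k$ but lies on the boundary of $\bar P_k$. So (4) fails for every finite $\gamma$. Soundness gives $d_k\le0.28$.

By Markov's inequality, more than $K/2$ ideal samples are discarded with probability at most $0.56$. Passing to the truncation costs at most $0.02$. ∎

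**Theorem 4.** In (i) and (ii), let $n$ exceed an absolute constant.

(i) Let $R=20\sqrt n$ and $K\ge n^2$. For every rule that is sound on symmetric disturbances there is a symmetric instance on which, with probability at least $1/3$,
$$N_K\ge K/2\qquad\text{and}\qquad\Lambda_K\le CK\ln K/n^2.$$
In particular, $N_K\ge c\,n^2\Lambda_K/\ln N_K$.

(ii) Let $R=2$. For every rule that is sound on 4-balanced disturbances there are a 4-balanced instance and a time $K$ at which, with probability at least $1/3$, $N_K\ge ce^{n/8}$ and $\Lambda_K\le3$.

(iii) Let $n\ge2$, $R=1$, $\beta>\gamma\ge1$, and let $L$ be a positive integer. There is an instance with $w_k\equiv0$ and $\Lambda_K=1+L\ln\beta$ on which any coreset that is $\gamma$-accurate at all times up to $K$ has
$$N_K\ge\frac{L}{2\operatorname{cap}(1/\beta)}.$$
In particular, $\gamma=1+\varepsilon$ can force $N_K\ge c_n\varepsilon^{-(n+1)/2}(\Lambda_K-1)$, and any $\gamma$ can force $N_K\ge\frac12e^{n/(8\gamma^2)}$.

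*Proof.* (i) Put $v=1/(8\ln(200K))$ and $h=16/n$. In the ideal model, $\theta_*\sim\mathcal N(0,I)$ and the $w_k\sim\mathcal N(0,v)$ are independent. With independent uniform unit vectors $u_k$, set
$$G_1=I,\qquad z_k=\sqrt h\,G_k^{1/2}u_k,\qquad G_{k+1}=G_k+z_kz_k^T/v.$$
The law of $\theta_*$ given $\mathcal D_{k-1}$ is $\mathcal N(\bar\theta_k,G_k^{-1})$, where $\bar\theta_k$ is a function of $\mathcal D_{k-1}$. Since $z_k^TG_k^{-1}z_k=h$, the innovation $y_k-z_k^T\bar\theta_k$ is $\mathcal N(0,h+v)$ and is independent of $(\mathcal D_{k-1},u_k)$. Truncation acts with probability at most $0.01+2Ke^{-1/(8v)}=0.02$.

To construct $(z',y')$, let $g=G_k^{1/2}(\theta_*-\bar\theta_k)$. This vector is standard Gaussian and independent of $\mathcal D_{k-1}$. Draw an independent $\nu\sim\mathcal N(0,h+v)$. Choose $u$ uniformly among the unit vectors satisfying
$$\sqrt h\,u^Tg=\nu-1. \tag{10}$$
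If there is no such vector, choose $u$ uniformly on the sphere. Put $z'=\sqrt h\,G_k^{1/2}u$ and $y'=z'^T\bar\theta_k+\nu$.

By rotational invariance of $g$, the vector $u$ is uniform and independent of $(\mathcal D_{k-1},\nu)$. This proves (a). Equation (10) is solvable when $\|g\|^2\ge n/4$ and $|\nu|\le1$, which has probability at least $0.99$ for large $n$. It then gives $y'-z'^T\theta_*=1$, which proves (b).

To bound $\Lambda_K$, note that $\mathbb E[G_{k+1}\mid G_k]=(1+h/(nv))G_k$. By Markov's inequality, with probability at least $0.99$,
$$\max_{k\le K}\|z_k\|^2\le h\operatorname{tr}G_K\le1600\exp\big(128K\ln(200K)/n^2\big).$$
After truncation all slacks are at least $1/2$, and $r_0\ge R/2$. Hence $\Lambda_K\le C(\ln n+K\ln K/n^2)$, and the first term is absorbed because $K\ge n^2$. Combine this with Lemma 4, and fix a parameter value that attains at least the average probability.

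(ii) Let $K=\lfloor e^{n/8}/100\rfloor$. In the ideal model, $\theta_*,z_1,z_2,\dots$ are independent and uniform on the unit sphere, and $y_k=0$. Truncation acts with probability at most $2K\operatorname{cap}(1/2)\le0.02$. The ideal data are independent of $\theta_*$, so $(z',y')=(\theta_*,0)$ satisfies (a) and (b). After truncation $r_K\ge1/2$, so $\Lambda_K\le3$. Apply Lemma 4 and fix $\theta_*$ as before.

(iii) Let $\theta_*=0$. Choose a finite set $\mathcal V$ of unit vectors so dense that $\max_{v\in\mathcal V}|v^T\theta|\le1$ implies $\|\theta\|<\beta/\gamma$. In stage $l=1,\dots,L$, present the regressors $\beta^lv$ for $v\in\mathcal V$. Then $r_K=\beta^{-L}$.

After stage $l$, accuracy forces the coreset's feasible set into the open ball of radius $\beta^{1-l}$. Every point $\beta^{1-l}x$ with $\|x\|=1$ lies in $P_0$ and satisfies the constraints of all earlier stages. So it must violate a kept constraint of stage $l$, which means $|v^Tx|>1/\beta$. Covering the sphere in this way takes at least $1/(2\operatorname{cap}(1/\beta))$ samples per stage.

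For the first consequence take $\beta=1+2\varepsilon$, for which $\operatorname{cap}(1/\beta)\le C_n\varepsilon^{(n-1)/2}$ and $\ln\beta\le2\varepsilon$. For the second take $\beta=2\gamma$. ∎

**Remark 6.** For fixed $n,\kappa,\delta$, part (iii) matches (6) except for the additive term $\Lambda_K\ln\Lambda_K$. Part (ii) shows that exponential growth in $n$ is unavoidable there, whatever the distortion. Parts (i) and (iii) match the size and distortion in Theorem 2 up to logarithms. Part (i) also separates SMI from the centered problem of [10]: without a known center, the cost per scale rises from about $n$ samples to about $n^2$.

## V. Extensions and Discussion

### A. Transfer of Full-Data Guarantees

**Corollary 2.** Suppose that (4) holds.

(i) In every seminorm, the diameter of $P_K$ and its radius about $\theta_*$ are at most $\gamma$ times those of $\bar P_K$. This includes the length of every worst-case prediction interval.

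(ii) $\mu(P_K)\le\gamma^n\mu(\bar P_K)$.

(iii) The Hausdorff distance between the two sets is at most $(\gamma-1)\max_{\theta\in\bar P_K}\|\theta-\theta_*\|$.

(iv) Inclusion (4) persists when both sets are intersected with any convex set containing $\theta_*$.

*Proof.* The map $\theta\mapsto\theta_*+(\theta-\theta_*)/\gamma$ sends $P_K$ into $\bar P_K$, which gives (i)–(iii). It also sends every convex set containing $\theta_*$ into itself, which gives (iv). ∎

Part (iii) replaces the additive estimate in [1, Theorem 2] by one that contracts with the full-data set. Part (iv) allows the coreset to be combined later with physical constraints or with another experiment.

### B. Extension to Vector Disturbances

Let the disturbance of the state equation lie in $\{w:|h_l^Tw|\le1,\ l=1,\dots,m\}$. Each scalar $h_l^Tx_{k+1}$ obeys a model (1) with parameter $\operatorname{vec}[A\ B]$. If these scalar disturbances are balanced or symmetric, run one copy of the corresponding algorithm for each $l$, with failure probability $\delta/m$.

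All the dilations have the same center, so (4) holds for the intersection of the $m$ sets with no loss in $\gamma$. For a box, as used in [1], the rows decouple and each copy works in the dimension of $(x_k,u_k)$.

### C. Limitations

The constants are large and have not been optimized, and no numerical study is reported. Algorithm 1 needs an upper bound on $\kappa$ and is meant for small $n$. The size bounds are void once a disturbance equals $\pm1$ exactly, since then $\Lambda_K=\infty$.

All bounds count selections, and removing redundant constraints may reduce storage further. Theorem 4(i)–(ii) uses disturbances that are not identically distributed and regressors that depend on $\theta_*$. Both are allowed in Theorems 1 and 2, but narrower classes may admit smaller coresets.

## VI. Conclusion and Future Directions

The balance of the disturbance tails governs whether online data selection can reproduce the full-data feasible set. Under balance, a nearly logarithmic number of samples gives any prescribed relative accuracy in closed loop. With unequal tail exponents, no small coreset exists even under persistent excitation. Symmetry lowers the cost in the dimension from exponential to quadratic, with distortion about $\sqrt n$.

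Three questions remain open: the optimal dependence on $n$ for i.i.d. disturbances, the need for the $\ln\Lambda_K$ term in (6), and the treatment of curved disturbance sets without a polyhedral outer approximation.
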